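# Extragradient-type algorithms for equilibrium problems with convergence in stronger norms and finite identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern-type extragradient methods solve pseudo-monotone equilibrium problems in the norm of the underlying Hilbert space. We obtain a finer mode of convergence. Prescribe a sequence of closed convex sets $D_k$ and a tolerance $\varepsilon>0$. For solvable problems satisfying the usual pseudo-monotonicity, convexity, Lipschitz-type and weak semicontinuity conditions, or weaker versions of them, we construct an extragradient method that converges strongly to a solution and whose iterates eventually belong to each $D_k$ containing that solution. The distance from the starting point to the limit exceeds the distance to the solution set by at most $\varepsilon$. The method uses emptiness tests for, and projections onto, finite intersections of the feasible set, balls and the sets $D_k$. With suitable $D_k$, a single run converges uniformly if its limit is continuous, converges in each of countably many reflexive Sobolev spaces that contains its limit, and identifies active linear constraints without strict complementarity. A variant with growing memory replaces pseudo-monotonicity by the existence of a Minty solution, and weak semicontinuity by norm semicontinuity. We also prove that no deterministic method achieves the same with $\varepsilon=0$, and that separability of the stronger space cannot be dropped.

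**Keywords:** Equilibrium problem, extragradient method, strong convergence, stronger norms, finite identification, variational inequality problem.

**2020 MSC:** 47J25, 47H05, 65K15, 90C33.

## 1. Introduction

Let $\mathcal C$ be a non-empty closed convex subset of a real Hilbert space $\mathcal H$, and let $f:\mathcal C\times\mathcal C\to\mathbb R$ vanish on the diagonal. The *equilibrium problem* [2] reads:

$$\text{Find } u^*\in\mathcal C \text{ such that } f(u^*,y)\ge0,\quad\forall y\in\mathcal C. \tag{EP}$$

We write $S$ for its solution set. Variational inequalities, convex minimization, fixed point problems and Nash games all take this form.

Tran et al. [19] extended the extragradient method of Korpelevich [13] to (EP):

$$y_n=\arg\min_{y\in\mathcal C}\{\zeta f(u_n,y)+\tfrac12\|u_n-y\|^2\},\qquad u_{n+1}=\arg\min_{y\in\mathcal C}\{\zeta f(y_n,y)+\tfrac12\|u_n-y\|^2\}. \tag{1.1}$$

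In a Hilbert space this scheme converges weakly. Strong convergence was obtained in [14, 11] by adding a Halpern step

$$u_{n+1}=\alpha_nu_0+(1-\alpha_n)t_n, \tag{1.2}$$

where $t_n$ is the result of an extragradient step. Muangchoo [15] combined (1.2) with a self-adaptive step size. The main result there, Theorem 3.2, states that $u_n\to P_S(u_0)$ in norm under the conditions (Φ1)–(Φ4) recalled in Section 2.

Other strong convergence theorems weaken the hypotheses or simplify the steps. Dinh and Kim [7] and Deng et al. [5] treat non-monotone problems with a Minty solution, and Díaz Millán [6] avoids projections onto $\mathcal C$ in the outer update. In all these results the conclusion concerns the norm of $\mathcal H$.

That norm is often too weak. For $\mathcal H=L^2$, it gives no control of point values or derivatives, however smooth the solution is. If a solution is known to lie in one smaller Hilbert space, one can work in that space, as in regularization in Hilbert scales [16]. This requires knowing the regularity beforehand. Norm convergence also does not place the iterates on the face of $\mathcal C$ that contains the limit. Such *finite identification* is usually proved under a nondegeneracy condition [4, 10], while the active-set estimates of [8] rest on an error bound.

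This leads to the following question: *can the iterates be made to inherit the regularity and the active constraints of their limit, when neither is known and $f$ satisfies no additional condition?*

We answer it affirmatively. Our contributions are as follows.

- For any prescribed closed convex sets $D_1,D_2,\dots$, Algorithm 1 converges strongly to a solution $u^*$ and eventually stays in each $D_k$ that contains $u^*$. The hypotheses are weaker than (Φ1)–(Φ4). The limit can be made arbitrarily close to $P_S(u_0)$. It equals $P_S(u_0)$ if all $D_k=\mathcal H$, which recovers the conclusion of [15, Theorem 3.2]. The extra cost consists of emptiness tests and projections for finite intersections.
- Algorithm 2, which stores cuts, gives the same mode of convergence for non-monotone problems with a Minty solution.
- We deduce simultaneous convergence in countably many stronger separable norms, and finite identification without nondegeneracy.
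- We show that every deterministic method converging to $P_S(u_0)$ on all solvable monotone Lipschitz problems in $\ell^2$ fails to have these properties. They are therefore out of reach of Halpern-type and hybrid schemes with that limit, whatever their parameters.

The rule by which we accept or reject the sets $D_k$ is adapted from the proof of the low basis theorem of Jockusch and Soare [12]; see also [3]. The slack term in (Ψ2) below follows the idea of universal gradient methods [18]. The accumulation of cuts in Algorithm 2 is as in [7]. The negative results use a resisting oracle [17] with local smoothing [9], and the role of separability parallels the theory of regularizable mappings [20].

Section 2 contains preliminaries and hypotheses. Section 3 gives the algorithms and the convergence theorems. Section 4 contains applications, and Section 5 shows that the results are sharp.

## 2. Preliminaries

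We write $\rightharpoonup$ for weak convergence and $P_E$ for the metric projection onto a closed convex set $E$. The starting point $u_0\in\mathcal C$ is fixed, and

$$\mathcal C_R=\{x\in\mathcal C:\|x-u_0\|\le R\}.$$

The set of *Minty solutions* is $S_M=\{z\in\mathcal C: f(y,z)\le0,\ \forall y\in\mathcal C\}$.

**Lemma 2.1** ([1]). *Let $K\subset\mathcal H$ be non-empty, closed and convex, let $\varphi:K\to\mathbb R$ be convex and lower semicontinuous, and let $x\in\mathcal H$. Then $\varphi+\frac12\|x-\cdot\|^2$ has a unique minimizer $y$ on $K$, and*

$$\varphi(z)-\varphi(y)\ge\langle x-y,z-y\rangle,\quad\forall z\in K.$$

**Lemma 2.2** ([1]). *Bounded closed convex subsets of $\mathcal H$ are weakly compact and weakly sequentially compact. If $x_n\rightharpoonup x$ and $\limsup\|x_n-u_0\|\le\|x-u_0\|$, then $x_n\to x$.*

The conditions of [15] are the following.

- **(Φ1)** $f(x,y)\ge0$ implies $f(y,x)\le0$.
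- **(Φ2)** $f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2$ for some $c_1,c_2>0$.
- **(Φ3)** $x_n\rightharpoonup x$ implies $\limsup f(x_n,y)\le f(x,y)$.
- **(Φ4)** $f(x,\cdot)$ is convex and subdifferentiable on $\mathcal H$.

We use the following hypotheses, in which all points belong to $\mathcal C$.

- **(Ψ1)** $f(x,x)=0$, and $f(x,\cdot)$ is convex and lower semicontinuous.
- **(Ψ2)** For every bounded $B\subset\mathcal C$ and every $\eta>0$ there is $L>0$ such that, for $x,y,z\in B$,
$$f(x,z)\le f(x,y)+f(y,z)+L(\|x-y\|^2+\|y-z\|^2)+\eta\|y-z\|.$$
- **(Ψ3)** If $x_n\rightharpoonup x$ and $\liminf f(x_n,y)\ge0$, then $f(y,x)\le0$.

**Remark 2.3.** Clearly (Φ4) gives (Ψ1), (Φ2) gives (Ψ2), and (Φ1) together with (Φ3) gives (Ψ3). Condition (Ψ3) also holds for every monotone $f$ satisfying (Ψ1), since then
$$f(y,x)\le\liminf f(y,x_n)\le-\limsup f(x_n,y).$$

**Lemma 2.4.** *Assume (Ψ1) and (Ψ2), and let $x\in\mathcal C$. Suppose that for every $z\in\mathcal C$ we have $f(x+s(z-x),x)\le0$ for all small $s>0$. Then $x\in S$. If (Ψ3) also holds, then $S=S_M$, and this set is closed and convex.*

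*Proof.* Put $v=x+s(z-x)$ and $\ell=\|z-x\|$. Apply (Ψ2) on the segment $[x,z]$ to the triple $(v,x,v)$. By convexity, for small $s$,

$$0\le f(v,x)+f(x,v)+2Ls^2\ell^2+\eta s\ell\le sf(x,z)+2Ls^2\ell^2+\eta s\ell.$$

Divide by $s$, let $s\to0$, and then let $\eta\to0$. This gives $f(x,z)\ge0$. In particular $S_M\subset S$.

Condition (Ψ3) for constant sequences gives $S\subset S_M$. The set $S_M$ is closed and convex by (Ψ1). □

## 3. Main results

Fix closed convex sets $D_1,D_2,\ldots\subset\mathcal H$, called *test sets*. Let $r_1,r_2,\dots$ enumerate the positive rationals, and put

$$A_{2k-1}=D_k,\qquad A_{2k}=\{x\in\mathcal H:\|x-u_0\|\le r_k\}.$$

Fix also $\varepsilon>0$, $\zeta_0>0$, $\mu\in(0,1)$, and a nondecreasing sequence of positive integers $m_n\to\infty$.

For $x\in\mathcal C_R$ and $\zeta>0$ we consider the extragradient step

$$y=\arg\min_{v\in\mathcal C_{R+1}}\{\zeta f(x,v)+\tfrac12\|x-v\|^2\},\qquad t=\arg\min_{v\in\mathcal C_{R+1}}\{\zeta f(y,v)+\tfrac12\|x-v\|^2\}, \tag{3.1}$$

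and the step size test

$$2\zeta\,[f(x,t)-f(x,y)-f(y,t)]\le\mu(\|x-y\|^2+\|t-y\|^2). \tag{3.2}$$

We call $x\in\mathcal C_R$ *$(R,\delta)$-stationary* if $\|x-y\|\le\delta\zeta$ for some $\zeta\in(0,\zeta_0]$.

---

**Procedure SEARCH$(E,R,\delta)$**, for a closed convex set $E\subset\mathcal C_R$ and $\delta>0$

**STEP 0:** If $E=\emptyset$, report failure. Otherwise set $x=P_E(u_0)$, $\zeta=\zeta_0$ and $\sigma=0$.

**STEP 1:** Compute $y$ by (3.1). If $\|x-y\|\le\delta\zeta$, return $x$.

**STEP 2:** Compute $t$ by (3.1). If (3.2) is violated, halve $\zeta$ and go to STEP 1.

**STEP 3:** Add $(1-\mu)\|x-y\|^2$ to $\sigma$. If $\sigma>R^2$, report failure. Otherwise replace $x$ by $P_E(t)$ and go to STEP 1.

---

**Algorithm 1** (Extragradient algorithm with test sets)

**STEP 0:** Set $R=\varepsilon$ and $n=1$.

**STEP 1:** As long as SEARCH$(\mathcal C_R,R,2^{-n})$ fails, increase $R$ by $\varepsilon$. Let $u$ be the point finally returned, and set $E=\mathcal C_R$.

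**STEP 2:** For $i=1,\dots,m_n$ in turn, call SEARCH$(E\cap A_i,R,2^{-n})$. If it returns a point, replace $u$ by that point and $E$ by $E\cap A_i$.

**STEP 3:** Set $u_n=u$, increase $n$ by one, and go to STEP 1.

---

**Remark 3.1.** No constant of $f$ is used, and no relation between $f$ and the test sets is assumed. The algorithm stores a fixed number of vectors and the list of accepted indices. The sequence $m_n$ may grow arbitrarily slowly.

We first collect the properties of one step. Part (a) is the standard estimate from [19].

**Lemma 3.2.** *Assume (Ψ1) and (Ψ2), and fix $R>0$.*

*(a) If (3.2) holds and $z\in S_M\cap\mathcal C_R$, then*

$$\|t-z\|^2\le\|x-z\|^2-(1-\mu)\|x-y\|^2. \tag{3.3}$$

*(b) For every $\delta>0$ there is $L>0$ such that (3.2) holds whenever $\|x-y\|>\delta\zeta$ and $\zeta\le\mu/(4L)$. Under (Φ2) one can take $L=\max\{c_1,c_2\}$.*

*(c) Let $x_j$ be $(R,\delta_j)$-stationary, with $0<\delta_j\to0$, and let $y_j$ be the corresponding points in (3.1). Then $\|x_j-y_j\|\to0$, and $\liminf f(y_j,z)\ge0$ for every $z\in\mathcal C_{R+1}$.*

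*Proof.* Write $\Delta=f(x,t)-f(x,y)-f(y,t)$, $a=\|x-y\|$ and $b=\|t-y\|$.

(a) Apply Lemma 2.1 to both programs in (3.1) and use $f(y,z)\le0$:

$$\langle x-t,t-z\rangle\ge\zeta f(y,t)=\zeta[f(x,t)-f(x,y)]-\zeta\Delta\ge\langle x-y,t-y\rangle-\zeta\Delta.$$

Expanding the inner products gives $\|t-z\|^2\le\|x-z\|^2-a^2-b^2+2\zeta\Delta$. Now use (3.2).

(b) Take $L$ from (Ψ2) for $B=\mathcal C_{R+1}$ and $\eta=\mu\delta/2$. Since $\delta\zeta<a$,

$$2\zeta\Delta\le2\zeta L(a^2+b^2)+\mu ab\le\left(2\zeta L+\tfrac\mu2\right)(a^2+b^2)\le\mu(a^2+b^2).$$

(c) We have $\|x_j-y_j\|\le\delta_j\zeta_0$. We may assume $\delta_j\le1$. Put $\rho=2(R+1)$ and $v_j=y_j+\delta_j(z-y_j)$. By Lemma 2.1 and stationarity,

$$f(x_j,v_j)-f(x_j,y_j)\ge-\delta_j\|v_j-y_j\|\ge-\delta_j^2\rho.$$

For any $\eta>0$, condition (Ψ2) on $\mathcal C_{R+1}$ and convexity give

$$f(x_j,v_j)-f(x_j,y_j)\le\delta_jf(y_j,z)+L\delta_j^2(\zeta_0^2+\rho^2)+\eta\delta_j\rho.$$

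Combine these inequalities and divide by $\delta_j$. We obtain $\liminf f(y_j,z)\ge-\eta\rho$, and $\eta$ is arbitrary. □

**Lemma 3.3.** *Assume (Ψ1)–(Ψ3), fix $R>0$, and let $E\subset\mathcal C_R$ be closed and convex.*

*(a) SEARCH$(E,R,\delta)$ terminates, and any point it returns lies in $E$ and is $(R,\delta)$-stationary. With $L$ from Lemma 3.2(b) and $\underline\zeta=\min\{\zeta_0,\mu/(8L)\}$, it executes STEP 1 at most*

$$2+\log_2\frac{\zeta_0}{\underline\zeta}+\frac{R^2}{(1-\mu)\delta^2\underline\zeta^2}\quad\text{times.} \tag{3.4}$$

*(b) If $S\cap E\ne\emptyset$, the procedure returns a point for every $\delta>0$.*

*(c) If $x_j$ is $(R,\delta_j)$-stationary, $\delta_j\to0$ and $x_j\rightharpoonup\bar x$, then $\bar x\in S$.*

*(d) If $S\cap E=\emptyset$, the procedure fails for all sufficiently small $\delta$.*

*Proof.* (a) By Lemma 3.2(b), $\zeta$ is halved only when it exceeds $\mu/(4L)$. Hence $\zeta\ge\underline\zeta$ throughout, and there are at most $\log_2(\zeta_0/\underline\zeta)$ halvings. Each execution of STEP 3 adds more than $(1-\mu)\delta^2\underline\zeta^2$ to $\sigma$. This proves (3.4). The assertion about returned points holds by construction.

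(b) Let $z\in S\cap E$. Then $z\in S_M$ by Lemma 2.4. Initially $\|x-z\|\le\|u_0-z\|\le R$. By (3.3) and $\|P_E(t)-z\|\le\|t-z\|$, each increment of $\sigma$ is at most $\|x-z\|^2-\|P_E(t)-z\|^2$. These differences telescope, so $\sigma$ never exceeds $R^2$.

(c) By Lemma 3.2(c) and (Ψ3), $f(z,\bar x)\le0$ for all $z\in\mathcal C_{R+1}$. Since $\bar x\in\mathcal C_R$, Lemma 2.4 gives $\bar x\in S$.

(d) Otherwise $E$ contains $(R,\delta_j)$-stationary points with $\delta_j\to0$. They have a weak cluster point, which lies in $S\cap E$ by (c). □

The next lemma produces the limit and the mode of convergence.

**Lemma 3.4.** *Let $T\subset\mathcal C_R$ be non-empty, closed and convex. Define $E_0=\mathcal C_R$ and*

$$E_i=\begin{cases}E_{i-1}\cap A_i,&\text{if }T\cap E_{i-1}\cap A_i\ne\emptyset,\\ E_{i-1},&\text{otherwise.}\end{cases} \tag{3.5}$$

*(a) The set $T\cap\bigcap_iE_i$ consists of a single point $u^*$. This point is the projection of $u_0$ onto $T\cap\bigcap\{D_k:u^*\in D_k\}$.*

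*(b) Suppose that, for each $i$, $u_n\in E_i$ for all large $n$, and that all weak cluster points of $\{u_n\}$ lie in $T$. Then $u_n\to u^*$, and each $D_k$ containing $u^*$ contains $u_n$ for all large $n$.*

*Proof.* (a) The sets $T\cap E_i$ are non-empty, weakly compact and decreasing. Their intersection $Z$ is therefore non-empty and convex. By (3.5),

$$A_i\cap Z\neq\emptyset\quad\Longrightarrow\quad Z\subset E_i\subset A_i. \tag{3.6}$$

If two points of $Z$ had different distances from $u_0$, some ball $A_{2k}$ would contain exactly one of them, contrary to (3.6). Thus $Z$ is a convex subset of a sphere, so it is a single point $u^*$.

Let $z\in T$ belong to every $D_k$ containing $u^*$, and suppose $\|z-u_0\|\le\|u^*-u_0\|$. Then $z$ belongs to every $A_i$ containing $u^*$, and hence to every $E_i$. Therefore $z=u^*$.

(b) The sequence is bounded and its weak cluster points lie in $Z$, so $u_n\rightharpoonup u^*$. By (3.6), each $A_i$ containing $u^*$ contains $u_n$ for all large $n$. For odd $i$ this is the assertion about the test sets. For even $i$ it gives $\limsup\|u_n-u_0\|\le\|u^*-u_0\|$. Lemma 2.2 now yields $u_n\to u^*$. □

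**Theorem 3.5.** *Assume (Ψ1)–(Ψ3) and $S\ne\emptyset$, and put $d=\operatorname{dist}(u_0,S)$. Then Algorithm 1 is well defined, and $\{u_n\}$ converges strongly to a point $u^*\in S$ with the following properties.*

*(i) For every $k$ there is $n_k$ such that*

$$u_n\in D_k\iff u^*\in D_k,\qquad\forall n\ge n_k. \tag{3.7}$$

*(ii) We have $\|u^*-u_0\|\le d+\varepsilon$ and $\|u^*-P_S(u_0)\|^2\le2d\varepsilon+\varepsilon^2$. Moreover, $u^*$ is the projection of $u_0$ onto $S\cap\bigcap\{D_k:u^*\in D_k\}$. In particular, $u^*=P_S(u_0)$ if the solution is unique or if all $D_k=\mathcal H$.*

*(iii) The point $u_n$ is $(R,2^{-n})$-stationary for the current value of $R$. Under (Φ2), computing $u_1,\dots,u_n$ takes $O(m_n4^n)$ extragradient steps.*

*Proof.* Let $R^*$ be the least positive multiple of $\varepsilon$ with $R^*\ge d$. Then $R^*\le d+\varepsilon$ and $S\cap\mathcal C_{R^*}\ne\emptyset$. By Lemma 3.3(b), $R$ never exceeds $R^*$. Together with Lemma 3.3(a), this shows that every iteration is finite.

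Each of the finitely many smaller multiples $R$ of $\varepsilon$ satisfies $S\cap\mathcal C_R=\emptyset$. By Lemma 3.3(d), it is rejected for large $n$. Hence $R=R^*$ from some iteration on.

Put $T=S\cap\mathcal C_{R^*}$ and define $E_i$ by (3.5). We claim that, for each $i$ and all large $n$, the set $E$ after $i$ passes through the loop in STEP 2 equals $E_i$.

We have just proved this for $i=0$. Suppose it holds for $i-1$. For large $n$ we have $m_n\ge i$, and the $i$-th call is

$$\text{SEARCH}(E_{i-1}\cap A_i,\,R^*,\,2^{-n}).$$

Its first two arguments do not depend on $n$.

*Case 1:* $T\cap E_{i-1}\cap A_i\ne\emptyset$. The call succeeds by Lemma 3.3(b), and $E$ becomes $E_{i-1}\cap A_i=E_i$.

*Case 2:* $T\cap E_{i-1}\cap A_i=\emptyset$. The call fails for all large $n$ by Lemma 3.3(d), and $E$ remains $E_{i-1}=E_i$.

This proves the claim. Within an iteration the set $E$ only shrinks, and the current point $u$ always lies in it. Therefore $u_n\in E_i$ for all large $n$.

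Every $u_n$ is returned by a call with tolerance $2^{-n}$. By Lemma 3.3(c), all weak cluster points of $\{u_n\}$ lie in $T$. Lemma 3.4 gives $u_n\to u^*\in T$, and it gives (3.7) when $u^*\in D_k$. When $u^*\notin D_k$, (3.7) holds because $D_k$ is closed.

For (ii), we have $\|u^*-u_0\|\le R^*\le d+\varepsilon$, and the projection inequality gives

$$\|u^*-P_S(u_0)\|^2\le\|u^*-u_0\|^2-d^2.$$

The description of $u^*$ follows from Lemma 3.4(a), since solutions outside $T$ are farther from $u_0$ than $u^*$.

For (iii), iteration $j$ makes at most $m_j+R^*/\varepsilon$ calls. Under (Φ2), $\underline\zeta$ depends on neither $R$ nor $\delta$, so each call takes $O(4^j)$ steps by (3.4). Summing over $j\le n$ finishes the proof. □

By (iii), the usual $O(\delta^{-2})$ bound on the number of extragradient steps for residual $\delta$ is retained, up to a factor that grows as slowly as we please.

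If cuts may be stored, pseudo-monotonicity and weak semicontinuity can be removed.

---

**Algorithm 2** (Variant for non-monotone problems)

**STEP 0:** Set $R=\varepsilon$, $G=\mathcal H$, $l=1$ and $n=1$.

**STEP 1:** If $G\cap\mathcal C_R=\emptyset$, increase $R$ by $\varepsilon$ and reset $G=\mathcal H$.

**STEP 2:** Set $E=G\cap\mathcal C_R$. For $i=1,\dots,m_n$ in turn, replace $E$ by $E\cap A_i$ if this set is non-empty. Put $u_n=P_E(u_0)$.

**STEP 3:** Take $x=u_n$ and $\zeta=\zeta_0$ in (3.1), and halve $\zeta$ until $\|x-y\|\le2^{-l}\zeta$ or (3.2) holds. If $\|x-y\|\le2^{-l}\zeta$, increase $l$ by one. Otherwise intersect $G$ with the closed convex set of all $z\in\mathcal H$ satisfying (3.3).

**STEP 4:** Increase $n$ by one and go to STEP 1.

---

**Theorem 3.6.** *Assume (Ψ1), (Ψ2) and $S_M\neq\emptyset$, and let each $f(\cdot,y)$ be upper semicontinuous in norm. Then the sequence generated by Algorithm 2 converges strongly to a point $u^*\in S$, property (3.7) holds for every $k$, and $\|u^*-u_0\|\le\operatorname{dist}(u_0,S_M)+\varepsilon$.*

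*Proof.* STEP 3 is finite by Lemma 3.2(b). By Lemma 3.2(a), we always have $S_M\cap\mathcal C_R\subset G$. Thus $R$ increases only while $R<\operatorname{dist}(u_0,S_M)$. It is therefore eventually constant, with $R\le\operatorname{dist}(u_0,S_M)+\varepsilon$. We consider only the iterations after that time.

Let $G_n$ be the set $G$ used in STEP 2 of iteration $n$. The sets $G_n\cap\mathcal C_R$ are non-empty, weakly compact and decreasing, so their intersection $T$ is non-empty. Define $E_i$ by (3.5).

If $E_{i-1}\cap A_i$ meets $T$, it meets every $G_n$. If it misses $T$, then by weak compactness it misses $G_n$ for all large $n$. By induction on $i$, the set $E$ after $i$ passes equals $G_n\cap E_i$ for all large $n$. Also $u_n\in G_n\cap\mathcal C_R$, so all weak cluster points lie in $T$. Lemma 3.4 and the closedness of the test sets give $u_n\to u^*\in T$ and (3.7).

It remains to show that $u^*\in S$. Suppose that $l$ is eventually constant. Then every late iteration adds a cut, and by Lemma 3.2(b) its step size is at least some fixed $\underline\zeta>0$. Since $u^*\in T$ satisfies these cuts,

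$$(1-\mu)4^{-l}\underline\zeta^2\le\|u_n-u^*\|^2$$

for all large $n$. This is impossible, so $l\to\infty$.

A subsequence of $\{u_n\}$ is therefore $(R,\delta_j)$-stationary with $\delta_j\to0$. Lemma 3.2(c) and upper semicontinuity give $f(u^*,z)\ge0$ for all $z\in\mathcal C_{R+1}$. Since $u^*\in\mathcal C_R$, it is a local minimizer of the convex function $f(u^*,\cdot)$ on $\mathcal C$, and hence a global one. Thus $u^*\in S$. □

## 4. Applications

In Corollaries 4.1 and 4.3, $\{u_n\}$ and $u^*$ are as in Theorem 3.5 or Theorem 3.6.

We begin with stronger norms. An *extended seminorm* is a seminorm that may take the value $+\infty$.

**Corollary 4.1.** *For $i\in\mathbb N$, let $N_i$ be a lower semicontinuous extended seminorm on $\mathcal H$, let $V_i\subset\mathcal H$ have a countable $N_i$-dense subset $Q_i$, and let $J_i:\mathcal H\to(-\infty,+\infty]$ be convex and lower semicontinuous. There are test sets, independent of $f$, for which the following hold for every $i$:*

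*(a) if $u^*\in V_i$, then $N_i(u_n-u^*)\to0$;*

*(b) $J_i(u_n)\to J_i(u^*)$ in $(-\infty,+\infty]$.*

*Proof.* Take the countably many closed convex sets

$$\{x:N_i(x-a)\le1/l\},\qquad\{x:J_i(x)\le r\}\qquad(i,l\in\mathbb N,\ a\in Q_i,\ r\in\mathbb Q).$$

If $u^*\in V_i$, then for each $l$ there is $a\in Q_i$ with $N_i(u^*-a)\le1/l$. By (3.7), $N_i(u_n-u^*)\le2/l$ for large $n$. This proves (a).

Likewise, $J_i(u_n)\le r$ eventually for each rational $r>J_i(u^*)$. Lower semicontinuity supplies the opposite bound in (b). □

**Example 4.2.** Let $\mathcal H=L^2(\Omega)$, where $\Omega$ is a bounded open subset of a Euclidean space. One choice of test sets gives all of the following in a single run.

- If $u^*\in C(\overline\Omega)$, then $\|u_n-u^*\|_{L^\infty}\to0$.
- If $u^*\in W^{k,q}(\Omega)$ for an integer $k\ge0$ and a rational $q\in(1,\infty)$, then $\|u_n-u^*\|_{W^{k,q}}\to0$.
- The total variation of $u_n$ converges to that of $u^*$.

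Indeed, these norms and the total variation are convex and lower semicontinuous on $L^2(\Omega)$, and the spaces $C(\overline\Omega)$ and $W^{k,q}(\Omega)\cap L^2(\Omega)$ are separable in the respective norms.

We turn to identification.

**Corollary 4.3.** *Suppose that the description of $\mathcal C$ includes at most countably many constraints $\langle a_i,x\rangle\le b_i$, and include the hyperplanes $\{x:\langle a_i,x\rangle=b_i\}$ among the test sets. Then, for each $i$ and all large $n$, the $i$-th constraint is active at $u_n$ if and only if it is active at $u^*$. If $\mathcal C$ is a finite-dimensional polyhedron described by these constraints and $u^*$ is a vertex, then $u_n=u^*$ for all large $n$.*

*Proof.* The first assertion is (3.7). A vertex is the only common point of finitely many of its active hyperplanes. □

No strict complementarity, uniqueness or error bound is required. The test sets of Corollaries 4.1 and 4.3 can be used together.

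Next we specialize to variational inequalities and fixed point problems.

**Corollary 4.4.** *Let $\mathcal M:\mathcal C\to\mathcal H$ be uniformly continuous on bounded sets, and let $f(x,y)=\langle\mathcal M(x),y-x\rangle$.*

*(a) Theorem 3.5 applies if $S\ne\emptyset$ and $\mathcal M$ is either monotone, or pseudo-monotone with $f$ satisfying (Φ3).*

*(b) Theorem 3.6 applies if $S_M\ne\emptyset$.*

*(c) If $\mathcal M=I-\mathcal N$, where $\mathcal N:\mathcal C\to\mathcal C$ is a pseudo-contraction with a fixed point, then Theorem 3.5 applies with $S=\operatorname{Fix}(\mathcal N)$.*

*Proof.* We have

$$f(x,z)-f(x,y)-f(y,z)=\langle\mathcal M(x)-\mathcal M(y),z-y\rangle.$$

On a bounded convex set, uniform continuity and subdivision of segments give $\|\mathcal M(x)-\mathcal M(y)\|\le\eta+L_\eta\|x-y\|$ for every $\eta>0$. Hence (Ψ2) holds. Part (a) follows from Remark 2.3, and part (b) from the continuity of $f$.

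In (c), $\mathcal M$ is monotone. Fixed points are solutions, and testing a solution $x$ with $y=\mathcal N(x)$ shows that $x=\mathcal N(x)$. □

**Remark 4.5.** In general, projecting onto $E$ is a convex program whose cost depends on the test sets. It is elementary when $\mathcal H=\ell^2$ and $\mathcal C$ and the test sets are boxes. Then $E$ is the intersection of a box $Q$ with a single ball centred at $u_0$. If $E\ne\emptyset$, then

$$P_E(t)=P_Q(u_0+\theta(t-u_0)),$$

where $\theta$ is the largest number in $[0,1]$ for which this point lies in the ball. Boxes suffice to identify zero coordinates and active bounds. They also suffice for convergence in countably many norms $\sup_jw_j|x_j|$, in each case provided that $w_ju_j^*\to0$.

## 5. Sharpness of the results

In this section $\mathcal C=\mathcal H$, $u_0=0$ and $f(x,y)=\langle F(x),y-x\rangle$. The operator $F$ belongs to the class $\mathcal F$ of $1$-Lipschitz gradients of convex functions that attain their minimum. These problems satisfy (Ψ1)–(Ψ3), and $S=F^{-1}(0)$.

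A *deterministic method* chooses at step $n$ a point $w_n$, receives $F(w_n)$, and outputs a point $u_n$. Its choices are arbitrary functions of the answers received so far. Methods with several evaluations per iterate, including ours, fit this description by repeating their last output.

**Lemma 5.1.** *Fix a deterministic method and a unit vector $e$. To every finite chain $X_1\supset\dots\supset X_n$ of non-empty closed convex subsets of $e^\perp$ one can assign an answer to the $n$-th query, in such a way that the following holds. For every infinite chain with $X=\bigcap_nX_n\ne\emptyset$, some $F\in\mathcal F$ produces all the answers assigned to its initial segments, and $F^{-1}(0)=X+\tau e$ for some $\tau\in[0,1]$. In particular, $u_n$ depends only on $X_1,\dots,X_n$.*

*Proof.* Write $\operatorname{prox}_h(w)$ for the minimizer of $h+\frac12\|w-\cdot\|^2$. Start with $I_0=[0,1]$ and $h_0=0$. We construct convex functions $h_n$ and points $z_n$ with $h_n(z_n)>0$, making all choices by a fixed rule.

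Given $w_n$, let $I_n$ be a closed outer third of $I_{n-1}$ that does not contain $\langle w_n,e\rangle$. Put

$$Z_n=X_n+I_ne,\qquad h_n=\max\{h_{n-1},\,\gamma_n\operatorname{dist}(\cdot,Z_n)^2\}.$$

Here $\gamma_n\in(0,1]$ is chosen so small that $h_n(z_i)=h_i(z_i)$ for all $i<n$. This is possible because $h_i(z_i)>0$. Set $z_n=\operatorname{prox}_{h_n}(w_n)$, and answer $w_n-z_n$.

The zero set of $h_n$ is $Z_n$, and $0\le h_n\le\operatorname{dist}(\cdot,Z_n)^2$. Hence $\partial h_n=\{0\}$ on $Z_n$. If $z_n\in Z_n$, then $w_n=z_n\in Z_n$, contrary to the choice of $I_n$. Thus $h_n(z_n)>0$, as required.

For an infinite chain, let $\{\tau\}=\bigcap_nI_n$, $Z=X+\tau e$ and $h=\sup_nh_n$. The function $h$ is convex and lower semicontinuous, is bounded above by $\operatorname{dist}(\cdot,Z)^2$, and has zero set $Z$. Since $h\ge h_n$ and $h(z_n)=h_n(z_n)$, we have $\operatorname{prox}_h(w_n)=z_n$.

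The operator $F=I-\operatorname{prox}_h$ is the $1$-Lipschitz gradient of the Moreau envelope of $h$ [1]. It produces the assigned answers, and its zero set is $Z$. □

The first consequence is that the tolerance $\varepsilon$ in Theorem 3.5 cannot be removed.

**Theorem 5.2.** *Let $e_1,e_2$ be orthonormal, and let $v_1,v_2,\dots$ be unit vectors orthogonal to both. Suppose that a deterministic method converges, even weakly, to $P_S(0)$ for every $F\in\mathcal F$. Then there are $F\in\mathcal F$ and indices $n_1<n_2<\cdots$ such that*

$$P_S(0)\in\operatorname{span}\{e_1,e_2\},\qquad\langle u_{n_j},v_j\rangle\ge2^{-j-2},\quad\forall j\ge1.$$

*Proof.* Put

$$p_j=(2-2^{-j})e_1+2^{-j-1}v_j,\qquad Y_j=\{x\in e_2^\perp:\langle x-p_i,p_i\rangle\ge0,\ 1\le i\le j\}.$$

For $j>i\ge1$,

$$\langle p_j-p_i,p_i\rangle\ge(2^{-i}-2^{-j})(2-2^{-i})-2\cdot4^{-i-1}>0.$$

Hence $p_j\in Y_j$, and $2e_1=\lim p_j$ lies in $Y=\bigcap_jY_j$. Every point of $Y_j$ has norm at least $\|p_j\|$. It follows that $P_{Y_j}(0)=p_j$ and $P_Y(0)=2e_1$.

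Apply Lemma 5.1 with $e=e_2$, and set $n_0=0$. Suppose the chain has been fixed up to index $n_{j-1}$ using the sets $Y_1,\dots,Y_{j-1}$. Continuing it forever with $X_n=Y_j$ gives a problem whose nearest solution is $p_j+\tau e_2$ for some $\tau$. On that problem $\langle u_n,v_j\rangle\to2^{-j-1}$. Choose $n_j>n_{j-1}$ with $\langle u_{n_j},v_j\rangle\ge2^{-j-2}$, and fix $X_n=Y_j$ for $n_{j-1}<n\le n_j$.

The resulting infinite chain has intersection $Y$. Lemma 5.1 gives a problem on which the method produces all the outputs $u_{n_j}$, and whose nearest solution is $2e_1+\tau e_2$ for some $\tau$. □

**Example 5.3.** In $\mathbb R^3$, take $v_j=e_3$. Then the nearest solution lies in the plane $x_3=0$, but the iterates leave this plane infinitely often.

In $\ell^2$, take $v_j=e_{4^j}$ and $\|x\|_V^2=\sum_kk^2x_k^2$. Then the nearest solution has at most two non-zero coordinates, but $\|u_{n_j}\|_V\ge2^{j-2}\to\infty$.

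Both failures occur for every deterministic method that converges to the nearest solution on $\mathcal F$, including the Halpern subgradient extragradient method [14].

The second consequence is that separability is the exact condition for convergence in a stronger norm with closed balls.

**Theorem 5.4.** *Let $\mathcal H$ be separable, and let $V$ be a Banach space continuously embedded in $\mathcal H$ whose closed unit ball is closed in $\mathcal H$. The following are equivalent.*

*(a) $V$ is separable.*

*(b) Some deterministic method satisfies $\|u_n-u^*\|_V\to0$ for every $F\in\mathcal F$ that has a unique zero $u^*$ with $u^*\in V$.*

*Proof.* The norm of $V$, extended by $+\infty$, is lower semicontinuous on $\mathcal H$. Thus (a) implies (b) by Corollary 4.1.

Suppose that (b) holds and $V$ is not separable. Choose $e\in V$ with $\|e\|=1$. The map $\pi x=x-\langle x,e\rangle e$ is bounded on $V$, and $V\cap e^\perp$ is not separable. Hence there are $\theta>0$ and an uncountable $V$-bounded set $P\subset V\cap e^\perp$ whose points have mutual $V$-distances at least $\theta$. Since $\mathcal H$ is separable, after discarding countably many points we may assume that $P$ has no isolated point in the norm of $\mathcal H$.

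We apply Lemma 5.1 to a chain of closed balls of $e^\perp$, each with positive radius at most half that of its predecessor. The chain is built in phases, starting from any $q_1\in P$ and $n_0=0$.

In phase $j$ the balls are centred at $q_j\in P$. If this phase continued forever, the resulting problem would have a unique solution $q_j+\tau e\in V$. By (b), there is $n_j>n_{j-1}$ with

$$\|\pi u_{n_j}-q_j\|_V<\theta/4.$$

End the phase at $n_j$. Choose $q_{j+1}\in P\setminus\{q_j\}$ in the relative interior of $X_{n_j}$, and begin the next phase with a sufficiently small ball centred at $q_{j+1}$.

The intersection of the whole chain is a single point $q$, which is the limit of $q_j$ in $\mathcal H$. Since $P$ is bounded in $V$ and the balls of $V$ are closed in $\mathcal H$, we have $q\in V$. The final problem therefore has a unique solution, and it lies in $V$. However,

$$\|\pi u_{n_j}-\pi u_{n_{j+1}}\|_V\ge\theta/2,\quad\forall j,$$

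which contradicts (b). □

For $\mathcal H=L^2(0,1)$, Theorem 5.4 applies to the non-separable spaces $L^\infty(0,1)$ and $BV(0,1)$. Thus, in Example 4.2, continuity of the limit cannot be weakened to boundedness, and convergence of the total variations cannot be strengthened to convergence in the $BV$ norm.

## 6. Conclusion

Under hypotheses weaker than those of [15, Theorem 3.2], strong convergence can be upgraded to eventual membership in each of countably many prescribed closed convex sets containing the limit. This gives convergence in stronger separable norms without prior knowledge of the regularity of the limit, and finite identification without nondegeneracy. For deterministic methods, both the separability condition and an arbitrarily small departure from the nearest solution are unavoidable.

The results are theoretical. The algorithms require projections onto finite intersections, we give no bound on the index from which (3.7) holds, and the limit need not be the most regular of all solutions.
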